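# Abstract Interpretation with Infinitesimals beyond Uniform Widening

Claude

*Autonomous unpublished manuscript*

### Size-Uniformity and a Triply Exponential Step Bound for Convex Polyhedra

**Abstract.** Kido, Chaudhuri and Hasuo proved that abstract interpretation over the hyperreals terminates if the widening operator is *uniform*. We show that, contrary to their claim, no widening on convex polyhedra of dimension at least three is both uniform and at least as precise as the standard one. We replace uniformity by a weaker condition, *size-uniformity*, which is necessary and sufficient for the termination of all monotone iterations whose values have finite size. The standard widening, widening up to $M$, and the precise widening of Bagnara et al. all satisfy it. With each of them the analysis of every $\mathrm{While}^{\mathtt{dt}}$ program terminates. For a fixed number $n\ge45$ of variables, and with inner loops analyzed afresh at each visit, the worst-case number of widening steps on programs of size $s$ is $2^{2^{2^{\Theta(s)}}}$, provided $M$ has at most $2s$ members.

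## 1 Introduction

A *hybrid system* combines discrete control with continuous evolution. In *nonstandard static analysis* [16] such a system is written in an imperative language $\mathrm{While}^{\mathtt{dt}}$, where a constant $\mathtt{dt}$ denotes an infinitesimal time step. Kido, Chaudhuri and Hasuo [11] brought abstract interpretation [4] to this setting by transferring abstract domains and their operations to the hyperreals.

Soundness survives the transfer. Termination may not, because "finitely many steps" becomes "a hypernatural number of steps."

**Example 1.1.** Consider interval widening with the upper thresholds $1,\frac12,\frac13,\dots$: an unstable positive upper bound moves to the least threshold that covers it, or to $+\infty$. Over the reals this terminates, since the thresholds contain no infinite increasing sequence. Now analyze
$$x:=0;\ \mathtt{while\ true\ do}\ x:=x+\mathtt{dt}.$$
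The transferred thresholds include $1/k$ for every infinite hypernatural $k$. Each iterate therefore has an infinitesimal upper bound, and none is stable.

The remedy in [11] is *uniform* widening, for which the number of steps is bounded in terms of the starting element alone. Its main termination theorem [11, Thm. 4.9] covers a uniform widening, a monotone internal function and a standard starting element. That paper also asserts that the standard widening $\nabla_S$ and the widening $\nabla_M$ up to $M$ are uniform, while the precise widening $\nabla_N$ of [2] is not [11, Thm. 4.8].

**Our Contribution.** We first show that uniformity asks too much. In dimension $n\ge3$, no operator at least as precise as $\nabla_S$ is uniform (Thm. 4.4). In those dimensions the termination theorem of [11] thus applies to none of the three operators.

We then give a termination theorem with a weaker hypothesis, *size-uniformity*. For iterations of finite size this hypothesis is also necessary (Thm. 4.6), and [11, Thm. 4.9] is a special case. All three operators qualify. On polyhedra with finitely many hyperreal constraints they force termination for every function and every starting element (Thm. 4.8).

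Since monotonicity is no longer needed, we can treat nested loops, whose abstract semantics need not be monotone. For the syntax-directed analysis we bound the number of widening steps independently of the coefficients, and hence of $\mathtt{dt}$. In fixed dimension the bound is triply exponential in the program size, and with 45 variables we prove a matching lower bound (Cor. 5.3). The lower bound holds for every widening at least as precise as $\nabla_S$, and also for classical analysis over the reals.

**Related Work.** The closest work is [11], and we know of no published strengthening of its termination theorem. Its soundness results and experiments are not affected by our correction. Imada et al. [9] recently developed a temporal program logic for $\mathrm{While}^{\mathtt{dt}}$, in which loop invariants are checked. Monniaux [13] showed that the existence of polyhedral invariants is undecidable, which is one reason to study heuristics such as widening.

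Lexicographic termination arguments for polyhedral widenings are due to Halbwachs [6] and Bagnara et al. [2]. Our Lem. 4.7 is a quantitative form of them. Monniaux [12] describes widenings as well-founded trees. Size-uniformity borrows the *controlled sequences* of termination analysis (see [14]), and its link with ultrapowers follows a pattern familiar from metastability [1].

The lower bound uses repeated squaring of relations and the folding technique of Ben-Tal and Nemirovski [3], generalized in [10]. Folding a parabola also underlies [17]. Our addition is a way to make nested abstract loops iterate the squaring, in fixed dimension and with no loss from widening.

**Organization.** §2 presents an example that defeats uniformity, and §3 fixes notation. The termination theorems are in §4 and the step bounds in §5. Proofs are collected in Appendix A.

## 2 Leading Example: A Long Iteration from a Single Point

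### 2.1 The Iteration over the Reals

For $j\in\mathbb R$ and finite $J\subseteq\mathbb R$, put
$$\ell_j(x,y,z)=y-2jx+j^2z,\qquad K(J)=\{(x,y,z)\mid z\ge0,\ \ell_j\ge0\text{ for all }j\in J\}.$$
At $z=1$, the cone $K(J)$ is the region above the tangents to $y=x^2$ at the points of $J$. The linear map
$$\sigma(x,y,z)=(x+2z,\ y+4x+4z,\ z)$$
slides the tangents along the parabola. Indeed $\ell_j\circ\sigma=\ell_{j-2}$, so $\sigma K(J)=K(J+2)$.

Let $J$ be an arithmetic progression with difference 2. Starting from the origin, iterate
$$F_J(X)=X\sqcup\sigma X\sqcup K(J)$$
with the standard widening, where $\sqcup$ is the closed convex hull.

The first step returns $K(J)$ itself, because each facet inequality of $K(J)$ can replace one of the six inequalities that define the origin. Every later step removes just the leftmost tangent. So the iteration takes $\#J+1$ steps (Lem. 4.3), although its starting point does not depend on $J$.

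### 2.2 The Iteration over the Hyperreals

If $\#J$ is an infinite hypernatural, then $F_J$ is monotone and internal, and the iteration never stops. Its first iterate, however, already has infinitely many facets, so no analyzer could store it. A useful termination condition need only consider iterations whose members have finite descriptions. This leads to the definition in §4.2.

## 3 Preliminaries

### 3.1 Abstract Interpretation

Let $(L,\sqsubseteq)$ be a preorder. An operator $\nabla:L\times L\to L$ is *covering* if $x\sqsubseteq x\nabla y$ and $y\sqsubseteq x\nabla y$. The *iteration sequence* of $F:L\to L$ from a *basis* $b$ is given, for $i\in\mathbb N$, by
$$X_0=b,\qquad X_{i+1}=\begin{cases}X_i&\text{if }F(X_i)\sqsubseteq X_i,\\ X_i\nabla F(X_i)&\text{otherwise.}\end{cases}$$
The second case is a *widening step*. The sequence *terminates* if it has finitely many widening steps. Its last value is then a prefixed point of $F$ above $b$.

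An ascending chain $\langle x_i\rangle$ has a *widened chain*, defined by $y_0=x_0$ and $y_{i+1}=y_i\nabla x_{i+1}$. A covering operator is *uniform* [11, Def. 4.7] if for each $x_0$ there is $k\in\mathbb N$ such that every ascending chain from $x_0$ has $y_j=y_{j+1}$ for some $j\le k$.

### 3.2 The Domain of Convex Polyhedra

Let $\mathbb{CP}_n$ be the set of closed convex polyhedra in $\mathbb R^n$, ordered by inclusion [5]. We write $f(P)$ for the number of facets of $P$, with $f(\emptyset)=0$, and $\operatorname{lin}P$ for its lineality space. Each facet determines a *facet half-space* of the affine hull $\operatorname{aff}P$. A *cone* is a polyhedral cone with apex $0$. For cones, $P\sqcup P'=P+P'$.

We use the usual double-description bounds [15]. For fixed $n$ and $m\ge1$, a polyhedron with at most $m$ facets is generated by $O(m^n)$ points and rays. Conversely, $m$ generators yield $O(m^n)$ facets.

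As in [2], a nonempty polyhedron is represented by a *minimal system*. This consists of independent equations for its affine hull, each written as two opposite inequalities, and one inequality per facet. Fix any such system $\Sigma_P$ for each $P$. An inequality is *exchangeable* for $P$ if it can replace some member of $\Sigma_P$ without changing the solution set.

**Definition 3.1 ([6, 7]).** If $P$ or $P'$ is empty, then $P\nabla_SP'=P\cup P'$. Otherwise $P\nabla_SP'$ is defined by the members of $\Sigma_P$ valid on $P'$, together with the members of $\Sigma_{P'}$ exchangeable for $P$. For a finite set $M$ of inequalities, $P\nabla_MP'$ adds the members of $M$ valid on $P\cup P'$.

An operator $\nabla$ is *at least as precise as* $\nabla_S$, or *refines* it, if $P'\subseteq P\nabla P'\subseteq P\nabla_SP'$ whenever $P\subsetneq P'$. Clearly $\nabla_S$ and $\nabla_M$ do.

The operator $\nabla_N$ is defined in [2] for $P\subsetneq P'$. We extend it by $P\nabla_NP=P$ and $P\nabla_NP'=P\nabla_N(P\sqcup P')$. For nonempty $P$, take a minimal generator system orthogonal to $\operatorname{lin}P$. Let $v(P)$ be its number of points, and let $\kappa(P)$ be the multiset of the numbers of nonzero coordinates of its rays. Put $\operatorname{cert}(P)=(f(P),v(P),\kappa(P))$. We use the following facts from [2], where $P\subsetneq P'$ and $Q=P\nabla_NP'$.

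- **(N1)** $\nabla_N$ refines $\nabla_S$.
- **(N2)** If $P\ne\emptyset$, $\dim Q=\dim P$ and $\dim\operatorname{lin}Q=\dim\operatorname{lin}P$, then $\operatorname{cert}(Q)<\operatorname{cert}(P)$ lexicographically, with the multiset order on the last component.
- **(N3)** $Q$ is $P'$, or $P\nabla_SP'$, or the outcome of one of three heuristics. These intersect $P\nabla_SP'$ either with at most one half-space per generating point of $P$, or with $P'$ enlarged by at most one ray per pair of generators of $P$ and $P'$.

### 3.3 Nonstandard Analysis

We use the ultrapower over a nonprincipal ultrafilter on $\mathbb N$, with the transfer principle and Łoś' theorem [8]. An internal function ${}^*L\to{}^*L$ is the class of a sequence of functions $L\to L$. We omit the star on transferred relations and operations.

Following [11], $\mathbb{CP}_n^{{}^*\mathbb R}\subseteq{}^*\mathbb{CP}_n$ denotes the polyhedra defined by finitely many inequalities with hyperreal coefficients. By transfer, these are exactly the members with finitely many facets. Transferring the map $M\mapsto\nabla_M$ defines $\nabla_M$ also for finite sets $M$ with hyperreal coefficients.

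### 3.4 The Modeling Language $\mathrm{While}^{\mathtt{dt}}$

Arithmetic expressions are built from variables, reals and $\mathtt{dt}$ by $+,-,\cdot,/$. Guards are built from $\mathtt{true}$, $\mathtt{false}$ and $a_1<a_2$ by $\wedge$ and $\neg$. Commands are built from $\mathtt{skip}$ and assignments by sequencing, conditionals and loops. The *size* of a phrase is its number of symbols. The *depth* of a command is its maximal nesting of loops.

We use the customary polyhedral semantics $[\![\cdot]\!]$. Affine expressions may have hyperreal coefficients. An affine assignment takes the exact image, and any other assignment forgets the assigned variable.

An affine guard $a_1<a_2$ intersects with $a_1\le a_2$, and its negation intersects with $a_1\ge a_2$. Other comparisons have no effect. Constants and double negations are treated in the obvious way. The remaining clauses are
$$\begin{aligned}
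[\![b_1\wedge b_2]\!]P&=[\![b_2]\!][\![b_1]\!]P,\\
[\![\neg(b_1\wedge b_2)]\!]P&=[\![\neg b_1]\!]P\sqcup[\![\neg b_2]\!]P,\\
[\![\mathtt{skip}]\!]P&=P,\qquad [\![c_1;c_2]\!]P=[\![c_2]\!][\![c_1]\!]P,\\
[\![\mathtt{if}\ b\ \mathtt{then}\ c_1\ \mathtt{else}\ c_2]\!]P&=[\![c_1]\!][\![b]\!]P\sqcup[\![c_2]\!][\![\neg b]\!]P,\\
[\![\mathtt{while}\ b\ \mathtt{do}\ c]\!]P&=[\![\neg b]\!]X.
\end{aligned}$$
In the last clause, $X$ is the last value of the iteration sequence of $F(Y)=Y\sqcup[\![c]\!][\![b]\!]Y$ from $P$. In particular, an inner loop is analyzed afresh whenever it is reached.

## 4 Termination beyond Uniform Widening

### 4.1 Uniformity Fails on Convex Polyhedra

The following lemma is essentially the description of $\nabla_S$ by saturated generators in [2].

**Lemma 4.1.** *Let $P\ne\emptyset$ and let $\psi$ be a nonconstant affine function. Then $\psi\ge0$ is exchangeable for $P$ if and only if $\psi$ vanishes on $P$, or $\psi\ge0$ defines a facet half-space of $P$ in $\operatorname{aff}P$.*

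**Corollary 4.2.** *Let $\nabla$ refine $\nabla_S$ and let $\emptyset\ne P\subsetneq P'$. Then $P\nabla P'=P'$ in each of these cases:*

1. *$P=Y\times\{0\}$ and $P'=Y\times Z$ for cones $Y,Z$;*
2. *$\operatorname{aff}P=\operatorname{aff}P'$, and every facet half-space of $P'$ is one of $P$.*

**Lemma 4.3.** *Let $\nabla$ refine $\nabla_S$, and let $J$ be a nonempty finite arithmetic progression with difference 2. The iteration sequence of $F_J$ from $\{0\}$ is*
$$\{0\}\subsetneq K(J)\subsetneq K(J\setminus\{\min J\})\subsetneq\dots\subsetneq K(\emptyset).$$
*It has $\#J+1$ widening steps, each of which returns its second argument. The same holds in higher dimension if all polyhedra are multiplied by a fixed linear subspace of the additional coordinates.*

**Theorem 4.4.** *Let $n\ge3$, and let $\nabla$ be a covering operator on $\mathbb{CP}_n$ that refines $\nabla_S$. Then $\nabla$ is not uniform. Moreover, some monotone internal $F$ on ${}^*\mathbb{CP}_n$ has a nonterminating iteration sequence from a standard nonempty basis $b\subseteq F(b)$.*

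The proof of [11, Thm. 4.8] assumes that $\nabla_S$ can only discard constraints. This overlooks the exchangeable ones, of which there can be arbitrarily many when the dimension grows.

### 4.2 Size-Uniform Widening Operators

Let $\nabla$ be a covering operator on a preorder $L$. Fix a *size function* $|\cdot|:L\to\mathbb N$ and a set $U\subseteq L$ of starting elements. An element of ${}^*L$ has *finite size* if its size lies in $\mathbb N$. An iteration sequence has finite size if all $X_i$ and $F(X_i)$ do. These sizes need not be bounded in $i$.

**Definition 4.5 (size-uniformity).** A *run* of length $k$ is a chain $x_0\sqsubseteq\dots\sqsubseteq x_k$ whose widened chain satisfies $x_{i+1}\not\sqsubseteq y_i$ for all $i<k$. It is *controlled* by $g:\mathbb N\to\mathbb N$ if $|x_i|,|y_i|\le g(i)$ for all $i\le k$. We call $\nabla$ *size-uniform on $U$* if, for each $g$, the runs that start in $U$ and are controlled by $g$ have bounded length.

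**Theorem 4.6 (termination criterion).** *The following are equivalent.*

1. *$\nabla$ is size-uniform on $U$.*
2. *For every monotone internal $F:{}^*L\to{}^*L$ and every $b\in{}^*U$ with $b\sqsubseteq F(b)$, the iteration sequence terminates if it has finite size.*
3. *The same holds for every $F$, internal or not, that is monotone or satisfies $x\sqsubseteq F(x)$ for all $x$.*

Take the constant size function and $U=\{b\}$. In a run we have $y_{i+1}\neq y_i$, because $x_{i+1}\sqsubseteq y_{i+1}$. A uniform operator therefore satisfies (1), and (2) becomes [11, Thm. 4.9].

### 4.3 Convex Polyhedra over Hyperreals

Let $\nabla$ be one of $\nabla_S,\nabla_M,\nabla_N$, taking $M=\emptyset$ for the first and the last. Define
$$|P|=f(P)+2n+2+\#M,\qquad \tau(P)=\dim P+\dim\operatorname{lin}P,\qquad\tau(\emptyset)=-1.$$
The function $\tau$ is monotone and takes at most $2n+2$ values.

**Lemma 4.7.** *There are an integer $e\ge2$, depending only on $n$, and a function $\rho:\mathbb{CP}_n\to\mathbb N$, depending on $\nabla$, with the following properties.*

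- (a) *$|P\sqcup P'|$ and $|P\nabla P'|$ are at most $\max(|P|,|P'|)^e$. An assignment, or a possibly negated atomic guard, maps $P$ to a polyhedron of size at most $|P|^e$.*
- (b) *$|P|\le\rho(P)\le|P|^e$.*
- (c) *If $P'\not\subseteq P$ and $\tau(P\nabla P')=\tau(P)$, then $\rho(P\nabla P')<\rho(P)$.*

**Theorem 4.8.** *The operators $\nabla_S,\nabla_M,\nabla_N$ are size-uniform on $\mathbb{CP}_n$. With each of them, the iteration sequence of any function $F:\mathbb{CP}_n^{{}^*\mathbb R}\to\mathbb{CP}_n^{{}^*\mathbb R}$ terminates from any basis in $\mathbb{CP}_n^{{}^*\mathbb R}$. In the latter statement the finite set $M$ may have hyperreal coefficients.*

## 5 The Number of Widening Steps

### 5.1 Upper and Lower Bounds

This section concerns the semantics of §3.4.

**Theorem 5.1.** *Let $\nabla$ be $\nabla_S$, $\nabla_M$ or $\nabla_N$. Let $c$ be a command with $n$ variables, size $s$ and depth $d$, and let $P\in\mathbb{CP}_n^{{}^*\mathbb R}$. The evaluation of $[\![c]\!]P$ terminates. The size of each intermediate value, and the number of widening steps of each iteration sequence, is at most*
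$$|P|^{\,e^{3s(2n+3)^d}},$$
*where $e$ is the integer of Lem. 4.7.*

**Theorem 5.2.** *For each $d\ge0$ there is a program $c_d$ with 45 variables, size $O(d+1)$ and depth $d+1$ with the following property. For every $\nabla$ that refines $\nabla_S$, the analysis of $c_d$ from the whole space makes exactly*
$$2^{2^{2^d}}+1$$
*widening steps at the outermost loop. The programs are affine, with coefficients in a fixed finite set of rationals.*

**Corollary 5.3.** *Fix $n\ge45$ and one of $\nabla_S,\nabla_M,\nabla_N$. Let $W(s)$ be the largest total number of widening steps in the analysis, from the whole space, of a program with $n$ variables and size at most $s$. The set $M$ may be chosen for each program in any way with $\#M\le2s$. Then*
$$W(s)=2^{2^{2^{\Theta(s)}}}.$$

### 5.2 Programs that Attain the Bound

The program $c_d$ realizes $F_J$ for a very long progression $J$. It builds $K(J)$ from a high power of a fixed relation, which it obtains by repeated squaring. Each additional loop doubles the number of squarings.

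**Variables and macros.** We use variables $u,w,x,y,z,r$ and three *registers* $A,B,C$ of 13 variables each. The variables $u,w$ are never assigned. Between macros the abstract state has the form $Y\times\mathbb R^2_{u,w}$ for a cone $Y$, and we display only $Y$.

Let $\star$ be the guard
$$(u<0\wedge w<0)\vee(\neg(u<0)\wedge\neg(w<0)),$$
with $\vee$ expressed by De Morgan's law. Both $[\![\star]\!]$ and $[\![\neg\star]\!]$ leave such states unchanged. The former joins two opposite quadrants of the $(u,w)$-plane, and each conjunct of the latter joins two nonparallel half-planes. This gives the following macros.

- $\mathsf{zero}$ sets every variable except $u,w$ to 0.
- $c\oplus c'$ is $\mathtt{if}\star\mathtt{then}\ c\ \mathtt{else}\ c'$. Its result is the sum of the two results.
- $\mathsf{keep}(b)$ is $\mathtt{if}\ b\ \mathtt{then\ skip\ else}\ \mathsf{zero}$, where $b$ is a conjunction of homogeneous inequalities $\neg(a<0)$. It intersects $Y$ with $b$, since the second branch contributes only the origin.
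- $\mathsf{pick}(A,I)$, for a fixed cone $I$, performs $v:=0;(\mathtt{skip}\oplus v:=w)$ for each variable $v$ of $A$, followed by $\mathsf{keep}(A\in I)$. Each sum frees $v$, because the lines $v=0$ and $v=w$ span the $(v,w)$-plane. So the macro forgets $A$ and lets it range independently over $I$.

**Squaring.** A register holds a triple $(t,p,q)\in\mathbb R^3\times\mathbb R^5\times\mathbb R^5$. We call $t$ the *tag*. A cone $I$ in this space gives a relation between $p$ and $q$ for each tag. Put
$$\operatorname{Sq}(I)=\{(t,p,q')\mid\exists q.\ (t,p,q)\in I\text{ and }(t,q,q')\in I\}.$$
Write $\langle I,I',I''\rangle$ for the state with $(A,B,C)\in I\times I'\times I''$ and $x=y=z=r=0$. The command
$$D_0\ \equiv\ (\mathtt{skip}\oplus(B:=A;A:=0));\ \mathsf{keep}(A.t=B.t\wedge A.q=B.p);\ A.q:=B.q;\ B:=0$$
takes $\langle I,0,0\rangle$ first to $\langle I,I,0\rangle$ and finally to $\langle\operatorname{Sq}I,0,0\rangle$.

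**Packing two cones into one.** To apply a subprogram twice, a loop must feed it the original input and the first output together. The tags keep these apart, and the same three tag variables serve at every depth.

Let $h(t)=t_1+t_2+t_3$, and define
$$\Omega=\{(t,p,q)\mid t\ge0,\ \|(p,q)\|_\infty\le h(t)\},\qquad G=\Omega\cap\{t_3=0\}.$$
A cone $I$ is *admissible* if $G\subseteq I\subseteq\Omega$. Since $\operatorname{Sq}$ is monotone and fixes $G$ and $\Omega$, it preserves admissibility.

The following linear bijections, taken from de Casteljau's subdivision of a parabolic arc, act on tags and leave $p,q$ unchanged:
$$\Theta_1t=\Bigl(t_1+\tfrac{t_2}4+\tfrac{t_3}2,\ \tfrac{t_2}4,\ \tfrac{t_2+t_3}2\Bigr),\qquad
\Theta_2t=\Bigl(\tfrac{t_2}4,\ t_1+\tfrac{t_2}4+\tfrac{t_3}2,\ \tfrac{t_2+t_3}2\Bigr).$$
For $i=1,2$ put $\operatorname{get}_i(Z)=(\Theta_i^{-1}Z)\cap\{t_3\ge0\}$.

**Lemma 5.4.** *If $I_1,I_2$ are admissible, so is $Z=\Theta_1I_1+\Theta_2I_2$. Moreover, $\operatorname{get}_i(\operatorname{Sq}^mZ)=\operatorname{Sq}^mI_i$ for $i=1,2$ and all $m\ge0$.*

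**Nesting.** Define
$$\begin{aligned}
\mathsf{load}\equiv{}&C:=\Theta_1A;\ \mathsf{pick}(A,\Theta_2G);\ A:=A+C+\Theta_2B;\ B:=0;\ C:=0,\\[2pt]
\mathsf{store}\equiv{}&\bigl((B:=\Theta_1^{-1}A;\mathsf{keep}(B.t_3\ge0))\oplus(C:=\Theta_2^{-1}A;\mathsf{keep}(C.t_3\ge0))\bigr);\ A:=0,\\[2pt]
\mathsf{flag}\equiv{}&r:=h(B.t);\ A:=0;\ B:=0;\ C:=0,\\[2pt]
D_{j+1}\equiv{}&\mathtt{while}\star\mathtt{do}\ \bigl\{\,((\mathsf{load};D_j;\mathsf{store})\oplus\mathsf{flag});\ \mathsf{keep}(h(C.t)\le r);\ r:=0\,\bigr\};\\
&A:=C;\ B:=0;\ C:=0.
\end{aligned}$$
The flag keeps $C$ at zero until $B$ has been filled. As a result, each widening step enlarges one register from $\{0\}$, and Cor. 4.2(1) applies.

**Lemma 5.5.** *If $\nabla$ refines $\nabla_S$ and $I$ is admissible, then $[\![D_j]\!]\langle I,0,0\rangle=\langle\operatorname{Sq}^{2^j}I,0,0\rangle$.*

**Folding.** Let $T\subseteq\mathbb R^5\times\mathbb R^5$ be the cone defined by
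$$q_3=p_3\ge0,\quad q_1\ge2|p_1|-p_3,\quad q_2=4p_2-2q_1-p_3,\quad q_4=2p_4,\quad q_5=4p_5.$$
The cone
$$I_T=G+\{((0,0,\lambda),p,q)\mid(p,q)\in T,\ \|(p,q)\|_\infty\le\lambda\}$$
is admissible. Put
$$\begin{aligned}
\mathsf{gen}_d\equiv{}&\mathsf{zero};\ \mathsf{pick}(A,I_T);\ D_d;\\
&\mathsf{keep}(A.t_1=A.t_2=0\wedge A.p_4=A.p_1\wedge A.p_5=A.p_2\wedge A.q_2\ge0);\\
&x:=A.q_4;\ y:=A.q_5;\ z:=A.q_3;\ A:=0.
\end{aligned}$$

**Lemma 5.6.** *Let $k=2^{2^d}$, and let $J_k$ be the set of odd integers of absolute value less than $2^k$. If $\nabla$ refines $\nabla_S$, then $\mathsf{gen}_d$ maps every cone to the one with $(x,y,z)\in K(J_k)$ and $A,B,C,r$ zero.*

The program of Thm. 5.2 is
$$c_d\ \equiv\ \mathsf{zero};\ \mathtt{while\ true\ do}\ \bigl((y:=y+4x+4z;\ x:=x+2z)\oplus\mathsf{gen}_d\bigr).$$

## 6 Conclusions and Future Work

Size-uniformity characterizes the termination of monotone nonstandard iterations of finite size. It holds for the three polyhedral widenings considered in [11], whereas uniformity holds for none of them in dimension three or more. For these operators, in fixed dimension at least 45, the syntax-directed analysis takes triply exponentially many widening steps in the worst case.

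Several questions remain. The necessity part of Thm. 4.6 uses arbitrary internal functions, so a weaker condition might suffice for functions that come from programs. We have not tried to minimize the number 45. Our bounds count widening steps and facets, and do not address the cost of arithmetic with $\mathtt{dt}$ or other iteration strategies. It would also be useful to establish size-uniformity for nonlinear abstract domains.

## A Appendix: Omitted Proofs

### A.1 Proofs of Lem. 4.1 and Cor. 4.2

*Proof of Lem. 4.1.* Let $a_i=0$ be the equations of $\Sigma_P$. If $\psi$ vanishes on $P$, then $\psi=\sum_i\gamma_ia_i$ with some $\gamma_i\neq0$. Given the other equations, $\psi\ge0$ is equivalent to $\operatorname{sign}(\gamma_i)a_i\ge0$, which it can therefore replace. If $\psi\ge0$ defines a facet half-space, it can replace the inequality of that facet.

Conversely, suppose that $\psi\ge0$ replaces $\varphi\in\Sigma_P$. Let $E$ be the solution set of $\Sigma_P\setminus\{\varphi\}$, so that $P=E\cap\{\psi\ge0\}$.

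If $\varphi$ is half of an equation, then $\dim E=\dim P+1$, since we can move from a relative interior point of $P$ in the released direction. If $\psi$ were positive at a point of $P$, then $P$ would contain a neighborhood of that point in $E$, giving $\dim P=\dim E$. So $\psi$ vanishes on $P$.

If $\varphi$ belongs to a facet, take a relative interior point of that facet. Near this point $E$ coincides with $\operatorname{aff}P$. Hence $\varphi$ and $\psi\ge0$ define the same subset of $\operatorname{aff}P$ near a boundary point, and so they define the same half-space. ∎

*Proof of Cor. 4.2.* It suffices to show that every member of $\Sigma_{P'}$ is exchangeable for $P$, since then $P\nabla_SP'\subseteq P'$. The equations of $P'$ vanish on $P$. In case 2 the facet inequalities are exchangeable directly by Lem. 4.1.

In case 1, a facet of $P'$ is $Y\times Z'$ or $Y'\times Z$, for a facet $Z'$ of $Z$ or $Y'$ of $Y$. The first kind contains $P$, because $0\in Z'$, so its inequality vanishes on $P$. The inequality of the second kind is valid on $P$ and is tight there exactly on the facet $Y'\times\{0\}$. Lem. 4.1 applies to both. ∎

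### A.2 Proofs of Lem. 4.3 and Thm. 4.4

*Proof of Lem. 4.3.* Let $\theta$ be the piecewise linear function that interpolates $a\mapsto a^2$ on $J+2\mathbb Z$. By Farkas' lemma, the linear forms that are nonnegative on $K(J)$ are the nonnegative combinations of $z$ and the $\ell_j$, $j\in J$. Equivalently, they are the nonnegative multiples of $z$ and of the forms
$$y-2ax+bz\qquad\text{with }\min J\le a\le\max J,\quad b\ge\theta(a).\tag{1}$$
The point $(0,1,1)$ is interior to $K(J)$. Since $\theta$ has a corner at each $j$, the forms $z$ and $\ell_j$ generate distinct extreme rays of this dual cone. They therefore define exactly the facets of $K(J)$.

A form is nonnegative on $K(J)+K(J+2)$ exactly when it is nonnegative on both summands. Intersecting the two ranges of $a$ in (1) gives
$$K(J)+\sigma K(J)=K(J\setminus\{\min J\}).$$
This includes the case $\#J=1$, where only the multiples of $z$ remain.

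The same identity holds for each nonempty final segment $J'$ of $J$, and $K(J)\subseteq K(J')$. Thus $F_J$ maps each member of the displayed chain to the next, and it fixes $K(\emptyset)$. The first widening step is exact by Cor. 4.2(1), and the others by Cor. 4.2(2). Multiplying by a linear subspace preserves the hypotheses of both cases. ∎

*Proof of Thm. 4.4.* Use Lem. 4.3 with the basis $\{0\}\times\mathbb R^{n-3}$. The displayed chain is its own widened chain and increases strictly $\#J+1$ times. Since $\#J$ is arbitrary, $\nabla$ is not uniform. For the second assertion, transfer Lem. 4.3 and take an internal progression $J$ of infinite length. ∎

### A.3 Proof of Thm. 4.6

(1)⇒(3). Suppose that an iteration sequence of finite size does not terminate. Put $x_0=b$ and $x_{i+1}=F(X_i)$.

This chain is ascending. If $F$ is monotone, that follows from $b\sqsubseteq F(b)$ and $X_i\sqsubseteq X_{i+1}$. In the other case it follows from $x_i\sqsubseteq X_i\sqsubseteq F(X_i)$. Its widened chain is $\langle X_i\rangle$, and $x_{i+1}\not\sqsubseteq X_i$ for every $i$.

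Now $g(i)=\max(|x_i|,|X_i|)$ is an ordinary function $\mathbb N\to\mathbb N$. By (1), for some $k\in\mathbb N$ there is no run of length $k$ that starts in $U$ and is controlled by $g$. This is a sentence with finitely many quantifiers over $L$ and the constants $g(0),\dots,g(k)$. Its transfer is contradicted by $x_0,\dots,x_k$.

(3)⇒(2) is immediate.

(2)⇒(1). Suppose that (1) fails for $g$. For each $\nu\ge1$, choose a run $\langle x_i^\nu\rangle$ of length $\nu$ that starts in $U$ and is controlled by $g$. Let $\langle y_i^\nu\rangle$ be its widened chain. Define
$$F_\nu(z)=x^\nu_{j+1},\qquad j=\max\bigl(\{0\}\cup\{i<\nu\mid y_i^\nu\sqsubseteq z\}\bigr).$$
This function is monotone because the run is ascending.

For $i<i'\le\nu$ we have $y^\nu_{i'}\not\sqsubseteq y^\nu_i$, since $x^\nu_{i+1}\sqsubseteq y^\nu_{i'}$. Hence $F_\nu(y_i^\nu)=x_{i+1}^\nu$ for all $i<\nu$.

Let $F=[F_\nu]_\nu$ and $b=[x_0^\nu]_\nu$. By Łoś' theorem, $F$ is monotone and internal, $b\in{}^*U$, and $b\sqsubseteq F(b)$. Each $i\in\mathbb N$ is smaller than almost every $\nu$, so induction on $i$ gives
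$$X_i=[y_i^\nu]_\nu,\qquad F(X_i)=[x_{i+1}^\nu]_\nu\not\sqsubseteq X_i.$$
These elements have sizes at most $g(i)$ and $g(i+1)$. The sequence thus has finite size and does not terminate, which contradicts (2). ∎

### A.4 Proofs of Lem. 4.7 and Thm. 4.8

*Proof of Lem. 4.7.* All sizes are at least 2. It is therefore enough to find upper bounds that are polynomials in the sizes, depending only on $n$.

For (a), a join unites generators, an affine assignment maps them, and forgetting a variable adds two rays. The double-description bounds apply to all three. An atomic guard adds at most one facet. The result of $\nabla_S$ or $\nabla_M$ on nonempty arguments is defined by a subset of $\Sigma_P\cup\Sigma_{P'}\cup M$. For $\nabla_N$, combine these observations with (N3).

For (b) and (c), put $\rho(\emptyset)=|\emptyset|$. Under the hypotheses of (c), the polyhedron $Q=P\nabla P'$ strictly contains $P$. Since $\tau(Q)=\tau(P)$, the polyhedron $P$ is nonempty and has the same affine hull and lineality space as $Q$.

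*The operators $\nabla_M$ and $\nabla_S=\nabla_\emptyset$.* Let $H(P)$ consist of the facet half-spaces of $P$, together with the proper half-spaces of $\operatorname{aff}P$ defined by members of $M$ valid on $P$. Put
$$\rho(P)=\#H(P)+2n+2+\#M.$$
Then $|P|\le\rho(P)\le2|P|$, which gives (b).

In (c), restrict the inequalities that define $Q$ to $\operatorname{aff}P$. By Lem. 4.1, each becomes either trivial or a member of $H(P)$. Every facet half-space of $Q$ occurs among them. Moreover, a member of $M$ valid on $Q$ is valid on $P$. Hence $H(Q)\subseteq H(P)$. The inclusion is strict, because these two sets define different polyhedra in the same affine space.

*The operator $\nabla_N$.* Let $\rho(P)$ be $|P|$ plus the number of distinct triples $\operatorname{cert}(E)<\operatorname{cert}(P)$ with $\emptyset\neq E\in\mathbb{CP}_n$. Each such $E$ has at most $f(P)$ facets, and so has $O(|P|^n)$ points and rays. The multiset $\kappa(E)$ is determined by $n$ multiplicities. There are thus polynomially many triples, which gives (b).

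In (c), (N2) gives $\operatorname{cert}(Q)<\operatorname{cert}(P)$. So $|Q|\le|P|$, and the number of smaller triples strictly decreases. ∎

*Proof of Thm. 4.8.* Consider a run controlled by $g$, where we may assume that $g$ is nondecreasing. Divide it into *phases*, the maximal intervals on which $\tau(y_i)$ is constant. There are at most $2n+2$ phases. By (b) and (c), a phase that starts at $i$ has at most $g(i)^e$ members. The length of the run is therefore bounded by the result of applying $i\mapsto i+g(i)^e$ to 0 a total of $2n+2$ times.

For the second statement, transfer Lem. 4.7 with $M$ universally quantified. By (a), all iterates lie in $\mathbb{CP}_n^{{}^*\mathbb R}$. By (b), their values of $\rho$ lie in $\mathbb N$. By (c), every widening step decreases $(2n-\tau,\rho)$ in the lexicographic order on $\mathbb N^2$, which is well-founded. ∎

### A.5 Proof of Thm. 5.1

We use the transferred Lem. 4.7 throughout.

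First consider one iteration sequence. Suppose that $|F(Y)|\le|Y|^a$ for all $Y$, where $a\ge1$. Put $m=|X_0|$ and $\beta=e^2a$.

If a phase starts with size $m'$, it has at most $m'^{\,e}$ distinct members, each of size at most $m'^{\,e}$. By (a), the next phase starts with size at most $m'^{\,\beta}$. There are at most $2n+2\le m$ phases. Hence
$$|X_i|\le m^{e\beta^{2n+1}}\text{ for all }i,\qquad \#\text{widening steps}\le m^{1+e\beta^{2n+1}}\le m^{\beta^{2n+2}}.\tag{2}$$

Say that a phrase has *growth* $\mu$ if its evaluation on any $P$ terminates, with all intermediate sizes and step counts at most $|P|^{e^\mu}$. By induction on a guard $b$, both $b$ and $\neg b$ have growth $s(b)$, the size of $b$.

We show by induction that a command $c$ has growth $\mu(c)=3s(c)(2n+3)^{d(c)}$. Atomic commands have growth 1. A sequence has growth $\mu(c_1)+\mu(c_2)$. A conditional has growth $1+s(b)+\max_i\mu(c_i)$. Each of these is at most $\mu(c)$.

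For $c=\mathtt{while}\ b\ \mathtt{do}\ c'$, apply (2) with $a=e^{1+s(b)+\mu(c')}$. Evaluating $F$ or the exit guard on an iterate involves sizes and step counts at most $m^{ea\beta^{2n+1}}\le m^{\beta^{2n+2}}$. So the loop has growth
$$(2n+2)\bigl(3+s(b)+\mu(c')\bigr)\le3\bigl(1+s(b)+s(c')\bigr)(2n+3)^{d(c')+1}\le\mu(c).\qquad∎$$

### A.6 Proof of Lem. 5.4

Both $\Theta_i$ preserve $h$ and map nonnegative tags to nonnegative tags. Hence $Z\subseteq\Omega$.

For $i=1,2$, let $G_i$ be the part of $G$ whose tags lie on the $i$-th axis. Splitting $(p,q)$ in the ratio $t_1:t_2$ shows that $G=G_1+G_2$. Since $G_i=\Theta_iG_1\subseteq\Theta_iI_i$, we get $G\subseteq Z$. So $Z$ is admissible.

Direct computation gives $\Theta_1^{-1}\Theta_2=\Theta_2^{-1}\Theta_1=\Gamma$, where
$$\Gamma t=(t_1,\ 4t_1+t_2+2t_3,\ -4t_1-t_3).$$
Thus $\operatorname{get}_1(Z)=(I_1+\Gamma I_2)\cap\{t_3\ge0\}$, which contains $I_1$.

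For the reverse inclusion, let $a\in I_1$ and $a'\in\Gamma I_2$ satisfy $t_3(a+a')\ge0$. Since $t_3(a')\le0$, there is $\lambda\in[0,1]$ with $t_3(\lambda a+a')=0$. Both $a$ and $a'$ satisfy $t_1,t_2\ge0$ and $\|(p,q)\|_\infty\le h(t)$, because $\Gamma$ preserves $h$. Therefore $\lambda a+a'\in G\subseteq I_1$, and
$$a+a'=(1-\lambda)a+(\lambda a+a')\in I_1.$$
So $\operatorname{get}_1(Z)=I_1$. The same argument gives $\operatorname{get}_2(Z)=I_2$.

Finally, $\operatorname{Sq}$ acts on each tag separately. It therefore commutes with bijections of tags and with restrictions on tags, and hence with $\operatorname{get}_i$. ∎

### A.7 Proof of Lem. 5.5

We use induction on $j$. The case $j=0$ was checked in §5.2. Assume the claim for $j$ and write $\Phi=\operatorname{Sq}^{2^j}$. We evaluate the loop body of $D_{j+1}$ on $\langle I,I',I''\rangle$, where $I'$ is either admissible or $0$.

The command $\mathsf{load}$ yields $\langle Z,0,0\rangle$ with $Z=\Theta_1I+\Theta_2(I'+G)$. The cone $I'+G$ is admissible, and so is $Z$ by Lem. 5.4. By the induction hypothesis, $D_j$ yields $\langle\Phi Z,0,0\rangle$. By Lem. 5.4 again, $\mathsf{store}$ yields
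$$\langle0,\operatorname{get}_1\Phi Z,\operatorname{get}_2\Phi Z\rangle=\langle0,\Phi I,\Phi(I'+G)\rangle.$$

The sum with the result of $\mathsf{flag}$ lets $r$ range independently over $\{0\}$ if $I'=0$, and over $[0,\infty)$ otherwise. In the first case, $h(C.t)\le r$ forces $C=0$, since $C\in\Omega$. In the second case it excludes no value of $C$, and $I'+G=I'$. As $\Phi0=0$, the body returns $\langle0,\Phi I,\Phi I'\rangle$ in both cases.

The function iterated at the loop head therefore acts by
$$\langle I,0,0\rangle\mapsto\langle I,\Phi I,0\rangle\mapsto\langle I,\Phi I,\Phi^2I\rangle,$$
and it fixes the last cone. Both widening steps are exact by Cor. 4.2(1). The exit guard changes nothing, and the closing assignments give $\langle\Phi^2I,0,0\rangle$. ∎

### A.8 Proof of Lem. 5.6

By Lem. 5.5, after $D_d$ the register $A$ ranges over $\operatorname{Sq}^{2^d}I_T$.

At the tag $(0,0,\lambda)$, the relation given by $I_T$ is $T$ restricted to points of norm at most $\lambda$. After $2^d$ squarings it becomes the $k$-th power of that restriction. Every finite $T$-path is bounded, so the union of these powers over all $\lambda\ge0$ is $T^k$.

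Let $T_0$ be the relation that $T$ induces on the first three coordinates. The remaining commands of $\mathsf{gen}_d$ return
$$\{(2^kp_1,\,4^kp_2,\,p_3)\mid(p_1,p_2,p_3)\text{ has a }T_0^k\text{-successor in }K(\{0\})\}.\tag{3}$$

For one $T_0$-step put $\xi=(q_1+p_3)/2$. This can be any number with $\xi\ge|p_1|$, and
$$\ell_j(q_1,q_2,q_3)=4\,\ell_{(1+j)/2}(\xi,p_2,p_3).$$
For $j\in(-1,1)$ the right-hand side decreases in $\xi$, so $\xi=|p_1|$ is the best choice for all such $j$ at once. Hence, for finite $J\subseteq(-1,1)$, the preimage of $K(J)$ under $T_0$ is
$$K\bigl(\{\pm(1+j)/2\mid j\in J\}\bigr).$$
Starting from $J=\{0\}$, after $k$ steps we obtain $K(2^{-k}J_k)$. Since $\ell_{2^kj}(2^kx,4^ky,z)=4^k\ell_j(x,y,z)$, the set (3) is $K(J_k)$. ∎

### A.9 Proofs of Thm. 5.2 and Cor. 5.3

*Proof of Thm. 5.2.* The program has $6+3\cdot13=45$ variables. Its macros involve only fixed rational cones and maps. The command $D_{j+1}$ consists of one copy of $D_j$ and a fixed amount of further text, containing one loop. This gives the claimed size, depth and coefficients.

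By Lem. 5.6, the outermost loop iterates $F_{J_k}$ on $(x,y,z)$ from the origin, while the other variables range over a fixed linear subspace. By Lem. 4.3 it makes $\#J_k+1=2^k+1$ widening steps, where $k=2^{2^d}$. By transfer, the count is the same over the hyperreals. ∎

*Proof of Cor. 5.3.* The lower bound is Thm. 5.2 with $d=\Theta(s)$. If $n>45$, the macro $\mathsf{zero}$ also clears the additional variables.

For the upper bound, the whole space has size at most $2n+2+2s$, and the depth is at most $s$. With $n$ fixed, Thm. 5.1 bounds the steps of each iteration sequence by some $V=2^{2^{2^{O(s)}}}$. Each visit to a loop evaluates its body at most $V+1$ times, and there are at most $s$ loops. The total number of widening steps is therefore at most $s(V+1)^s=2^{2^{2^{O(s)}}}$. ∎
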